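# Instance-Optimal Last-Iterate Convergence for Zero-Sum Games with Bandit Feedback and Hidden Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two-player zero-sum matrix games in which each player sees only its own sampled action and the scalar payoff. A recent theorem bounds the $L^2$ norm of the gap in this model by $\widetilde{\mathcal O}(T^{-1/2})$. It requires a unique fully mixed equilibrium, applies only at the ends of epochs, and has a constant that depends on the conditioning of the game. We give uncoupled dynamics whose gap has $L^2$ norm at most $(600\,\Gamma_A+o(1))/\sqrt t$ in every game $A$ and at every round $t$. Here $\Gamma_A$ is the largest value of $\sum_\ell\sqrt{z_\ell\log(1/z_\ell)}$ over equilibria $z$. It does not depend on the conditioning, and it is at most $2\sqrt{d\log d}$ with $d$ actions per player. We also show that no algorithm improves on $\Gamma_A$ by more than a universal factor, outside a null set of Bernoulli games with means in $[1/4,3/4]$, even if it observes both actions. Both results are asymptotic, and the $o(1)$ term depends on the game.

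## 1 Introduction

This paper asks how close to equilibrium two learners can stay while they play an unknown zero-sum game. The criterion is *last-iterate convergence*: we measure the gap of the strategies in use at each round, so exploration counts against the learners.

Bandit feedback with hidden actions creates a specific obstacle. The row player can estimate the payoffs of its own actions, but near a mixed equilibrium these reveal the error in the *column* player's strategy. Each error is thus measured by one player and must be repaired by the other. The measurement can reach the other player only through deviations from equilibrium, which themselves increase the gap.

Every-round guarantees in this model have improved from $\widetilde{\mathcal O}(t^{-1/8})$ (Cai et al., 2023) to $\widetilde{\mathcal O}(t^{-1/4})$ (Fiegel et al., 2026). Anonymous (2026, Theorem 6.3) obtains $\widetilde{\mathcal O}(T^{-1/2})$ with anchor-regularized FTRL (AR-FTRL), at the ends of epochs and under a unique fully mixed equilibrium. The constant proved there grows with the inverse of the smallest equilibrium probability, and exponentially with the inverse of the metric-subregularity constant. With observed actions, Zhang (2026) obtains $\widetilde{\mathcal O}(\sqrt{d/t})$. It is therefore natural to ask which constant multiplies $t^{-1/2}$ when actions are hidden.

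We determine this constant up to a universal factor with *anchor-corrected extragradient* (AC-EG). In each epoch, the players relay their measurements through a preconditioned perturbation and then cancel the error of their current profile, called the anchor, in a single step. They learn the preconditioner from probes of size $o(t^{-1/2})$. A deterministic offset protects against actions that are rarely played and hence poorly measured.

We make two contributions. Theorem 6.1 removes from the guarantee of Anonymous (2026) the assumption on the equilibrium, the restriction to epoch ends, and the logarithmic factors, and it replaces the leading constant by $600\,\Gamma_A$. Theorem 6.2 shows that $\Gamma_A$ is necessary. Thus, for almost every game in its range, hiding the opponent's action asymptotically costs at most a universal factor.

**Table 1:** Last-iterate bounds under bandit feedback. The subscript $A$ marks dependence on the game.

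| Work | Opponent's action | Scope | Gap |
|---|---|---|---|
| Cai et al. (2023) | Hidden | All games and rounds | High probability: $\widetilde{\mathcal O}(t^{-1/8})$ |
| Fiegel et al. (2026) | Hidden | All games and rounds | High probability: $\widetilde{\mathcal O}(t^{-1/4})$ |
| Anonymous (2026) | Hidden | Unique fully mixed equilibrium, epoch ends | $L^2$: $\widetilde{\mathcal O}_A(t^{-1/2})$ |
| Zhang (2026) | Observed | All games and rounds | High probability: $\widetilde{\mathcal O}(\sqrt{d/t})$ |
| **Theorem 6.1** | **Hidden** | **All games and rounds** | $L^2$: $(600\,\Gamma_A+o_A(1))/\sqrt t$ |
| **Theorem 6.2** | Either | Almost every game, infinitely often | $L^1$: $\Omega(\Gamma_A/\sqrt t)$ |

## 2 Related Work

**Last iterates under bandit feedback.** The closest work is Anonymous (2026), from which we take the feedback model and the use of an anchor across growing epochs. Cai et al. (2025) obtain $\widetilde{\mathcal O}(t^{-1/5})$ with hidden actions, and Hait et al. (2026) obtain $\widetilde{\mathcal O}(d^2/\sqrt t)$ with observed actions. Fiegel et al. (2025, Theorem 5.1) prove an $\Omega(t^{-1/4})$ lower bound in $L^2$. Their theorem assumes that the column player's sampled action is never observed, even by that player, and it concerns a bound that is uniform over a family of games. Neither condition applies here.

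**Instance-dependent bounds.** The closest precedent for $\Gamma_A$ is due to Ito et al. (2025). They bound the regret of Tsallis-INF self-play in terms of $\sum_i\sqrt{x_i^*}-1$, up to logarithms, which controls averaged play. Their last-iterate result requires a pure equilibrium. Maiti et al. (2023) study instance-dependent sample complexity for a centralized learner. Duchi and Ruan (2021) and Davis et al. (2023) establish local asymptotic optimality for stochastic optimization and variational inequalities.

**Techniques that we build on.** Our correction is a preconditioned, finite-difference form of Hamiltonian gradient descent (Balduzzi et al., 2018). Our safeguard is the extragradient method (Korpelevich, 1976), whose linear convergence on polytopes is due to Tseng (1995). Vanishing probes are standard in adaptive control (Chen & Guo, 1991). Signaling through actions appears in multiplayer bandits (Boursier & Perchet, 2019), and Fiegel et al. (2025) point out that it is possible in games. The almost-everywhere form of our lower bound follows the treatment of superefficiency by Le Cam (1953) and Bahadur (1964).

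## 3 Preliminaries

**Game and gap.** Let $A\in[0,1]^{m\times n}$. The row player minimizes $x^\top Ay$ over $x\in\Delta_m$, and the column player maximizes it over $y\in\Delta_n$. A profile is $z=(x,y)\in\mathcal Z:=\Delta_m\times\Delta_n$, the uniform profile is $u$, and $\ell$ ranges over all $m+n$ actions. Write $F(z)=Mz:=(Ay,-A^\top x)$, where $M$ is skew-symmetric, and define $\widehat M$ from a matrix $\widehat A$ in the same way. The gap is
$$\mathrm{GAP}(z):=\max_j(A^\top x)_j-\min_i(Ay)_i .$$
It vanishes exactly on the equilibrium set $\mathcal Z^*$. We write $\operatorname{dist}(z)$ for the Euclidean distance to $\mathcal Z^*$ and $\Pi$ for Euclidean projection.

**Complexity of a game.** Define
$$\Gamma(z):=\sum_{\ell:z_\ell>0}\sqrt{z_\ell\log(1/z_\ell)},\qquad \Gamma_A:=\max_{z\in\mathcal Z^*}\Gamma(z).$$
The function $\Gamma$ is concave. If the two supports of $z$ have sizes $m'$ and $n'$, then Cauchy–Schwarz gives $\Gamma(z)\le\sqrt{m'\log m'}+\sqrt{n'\log n'}$.

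**Feedback.** We use the model of Anonymous (2026), with payoffs rescaled to $[0,1]$.

**Assumption 3.1.** *At round $t$, given the past, actions $i_t\sim x^t$ and $j_t\sim y^t$ are drawn independently. Each player sees its own action and the common payoff $R_t\in[0,1]$. The mean of $R_t$, given the past and both actions, is $A_{i_tj_t}$.*

The players know $m$, $n$ and the round number, and they share no randomness. Each can compute its own block of the unbiased importance-weighted estimate $(R_te_{i_t}/x^t_{i_t},\,-R_te_{j_t}/y^t_{j_t})$ of $F(z^t)$.

**Standard facts.** We use the following three results.

- *Error bound* (Hoffman, 1952). There is $H_A$ with $\operatorname{dist}(z)\le H_A\,\mathrm{GAP}(z)$ on $\mathcal Z$.
- *Strict complementarity* (Goldman & Tucker, 1956). Some equilibrium makes every unplayed action strictly worse than the played ones.
- *Freedman's inequality* (Freedman, 1975). Suppose that martingale differences are bounded by $b$ and their conditional variances sum to at most $V$. Then their sum exceeds $s$ in absolute value with probability at most $2\exp(-s^2/(2V+2bs/3))$.

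## 4 Anchor-Corrected Extragradient

The algorithm maintains an anchor $r\in\mathcal Z$, one private flag per player, and a common description of the local geometry that we call a chart.

**Local coordinates.** Let $c=(p,q)\in\mathcal Z$ have supports $\mathcal I,\mathcal J$, and let $E$ be their disjoint union. Let $\mathcal Z_c$ be the face of profiles supported in $E$, and let $\mathcal T$ be its tangent space. Set
$$Q_x:=\operatorname{diag}(\sqrt p)-p\sqrt p^{\top},\quad Q:=\operatorname{diag}(Q_x,Q_y),\quad h(w):=Q^\top F(w),\quad S:=Q^\top MQ,$$
where $Q_y$ is defined from $q$ in the same way. Then $(Q_x^\top g)_i=\sqrt{p_i}(g_i-\langle p,g\rangle)$, so $\|Q_x^\top g\|^2$ is the variance of $g$ under $p$. The range of $Q$ is $\mathcal T$. The range of $Q^\top$ is orthogonal to $(\sqrt p,0)$ and $(0,\sqrt q)$. If $c_\ell\ge\alpha$ on $E$, then
$$\sqrt\alpha\,\|\Pi_{\mathcal T}g\|\le\|Q^\top g\|\le\min\{\|g\|,\sqrt2\|g\|_\infty\},\qquad \sum_{\ell\in E}\frac{(Qv)_\ell^2}{c_\ell}\le\|v\|^2. \tag{1}$$

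**Charts.** Put $b_\ell:=\sqrt{\log(1/c_\ell)/c_\ell}$ on $E$ and $b_\ell:=0$ elsewhere. Define the subadditive function
$$\Phi_c(g):=\max_{i\in\mathcal I}(-g_i)+\max_{j\in\mathcal J}(-g_j).$$
An *offset* is a vector $o$ that sums to zero in each block and is nonnegative outside $E$. A pair $(c,o)$ is an *$\alpha$-chart for $\widehat A$* if the following conditions hold.

- **(C1)** $c_\ell\ge\alpha$ on $E$, and $(\widehat Mc)_{\ell'}\ge(\widehat Mc)_\ell+\alpha$ whenever $\ell\in E$ and $\ell'\notin E$ belong to the same player.
- **(C2)** $\|o\|_1\le\Gamma(c)/\alpha$ and $\Phi_c(\widehat Mo-16b)\le48\,\Gamma(c)$.

The initial chart is $(u,0)$, with $\widehat A=0$ and $\alpha=1/(m+n)$.

**Parameters and queries.** Let $k_1\ge3$ be the least integer with $\sum_{k\ge k_1}(mn)^22^{-k}\log^3k\le1$. In epoch $k\ge k_1$, set
$$N=N_k:=2^k,\quad \delta_k:=N^{-1/7},\quad a_k:=\frac{k^{-1/4}}{\sqrt N},\quad \theta_k:=\frac{k^3}{\sqrt N},\quad \mu_k:=k^{-1/32},\quad \eta:=\frac1{2\sqrt{mn}}.$$
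To *query* $w\in\mathcal Z$, the players repeatedly play
$$\pi(w):=(1-N^{-2/3})\,\Pi_{\mathcal Z}(w+o/\sqrt N)+N^{-2/3}u$$
and average their importance-weighted estimates into $\widehat g(w)$. They also form $\widehat h(w):=Q^\top(\widehat g(w)-\widehat Mo/\sqrt N)$.

Two safeguards act on each player's block separately:

- $\mathrm{dead}(w)$ replaces a block by that of $r$ if the two are within distance $\theta_k$.
- $\mathrm{clip}(w)$ replaces a block by that of $r$ if it lies outside its simplex or the two are farther apart than $k\theta_k$.

**Algorithm 1 (AC-EG).** Start with $r=u$, both flags down, and the initial chart. In each epoch $k$, run four phases.

1. **Probe.** Each pair $(i,j)$ receives a slot of $\lceil N/(mn)\rceil$ rounds. In this slot the row player plays $(1-a)\pi_x(r)+ae_i$, where $a=1$ if its flag is up and $a=a_k$ otherwise. The column player does the same with $e_j$ and its own flag. Let $\widehat g^{ij}$ be the average estimate in the slot.
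   - Let $Y_k^x$ have columns $\widehat g_x^{1j}-\widehat g_x^{11}$, and let $Y_k^y$ have columns $\widehat g_y^{i1}-\widehat g_y^{11}$. A flagged player sets its matrix to zero instead.
   - A player raises its flag if an entry of its matrix exceeds $1/k$ in absolute value.
   - A survey is *called* if the average payoffs of two slots differ by more than $1/k$.

2. **Survey.** This phase has the same slots. If no survey is called, play $\pi(r)$ throughout. Otherwise, play the pure pair $(i,j)$ in its slot and collect the average payoffs in a matrix. If this matrix has a $(1/\log k)$-chart whose $c$ has gap at most $\delta_k$ in that matrix, *install* the lexicographically first such chart. Installation updates $(\widehat A,c,o,\alpha)$, sets $r\leftarrow c$, and lowers both flags.

3. **Coarse phase.** Using queries of $\lceil N/k^2\rceil$ rounds, repeat $k^2$ times:
$$r'\leftarrow\mathrm{dead}\big(\Pi_{\mathcal Z}(r-\eta\widehat g(r))\big),\qquad r\leftarrow\mathrm{dead}\big(\Pi_{\mathcal Z}(r-\eta\widehat g(r'))\big).$$

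4. **Fine phase.** Let $\bar Y^x,\bar Y^y$ be the averages of $Y^x_{k'}/a_{k'}$ and $Y^y_{k'}/a_{k'}$ over the epochs $k'\in(k/2,k]$. Set
$$\widehat S:=\begin{pmatrix}0&Q_x^\top\bar Y^xQ_y\\ Q_y^\top\bar Y^yQ_x&0\end{pmatrix},\qquad P:=(\widehat S\widehat S^\top+\mu_k^2\,\mathrm{Id})^{-1/2}.$$
Set $r\leftarrow\mathrm{clip}(\Pi_{\mathcal Z_c}r)$ and $w^0:=r$. Using two queries of $N$ rounds, compute
$$w^1:=\mathrm{clip}\big(w^0-QP\widehat h(w^0)\big),\qquad r\leftarrow w^2:=\mathrm{clip}\big(w^0-QP(\widehat h(w^1)-\widehat h(w^0))\big).$$
Finally, the row player *fails its test*, and raises its flag, if
$$\|w^0_x-p\|_\infty+\|\widehat g_x(w^0)-(\widehat Mc)_x\|_\infty>\tfrac\alpha4(1-1/k).$$
The column player runs the analogous test.

The charts eligible for installation form a compact set, so the lexicographic choice is well defined. Calls and charts depend only on the payoffs, so the players always agree on them. The matrix $P$ is block diagonal, and each of its blocks is computed from one player's data. Hence each player can run its half of the algorithm from its own feedback.

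## 5 Warm-up: One Correction Step

We first describe the fine phase when the chart has the correct support. The proofs are in Appendix A.

Since $S$ is skew-symmetric, its nonzero eigenvalues have the form $\pm\mathrm i\sigma$ with $\sigma>0$. Let $U$ be obtained by replacing them with $\pm\mathrm i$. Then $-U^2$ is the projection onto the range of $S$.

**Lemma 5.1 (Error cancellation).** *Suppose that some equilibrium has support $E$, that $c_\ell\ge\alpha$ on $E$, that $w^0\in\mathcal Z_c$, and that no clipping occurs. Put $W:=SP$ and $\varepsilon^s:=\widehat h(w^s)-h(w^s)$. Then $h(w^0)$ lies in the range of $S$, and*
$$h(w^1)=(\mathrm{Id}-W)h(w^0)-W\varepsilon^0,\qquad h(w^2)=(\mathrm{Id}+W^2)h(w^0)+(W^2+W)\varepsilon^0-W\varepsilon^1.$$
*Moreover, if $\|\widehat S-S\|\le\epsilon\le1$, then $\|W-U\|\le C(\mu_k^2/\alpha^2+\epsilon/\mu_k^3)$, where $C$ depends only on $A$.*

When $W=U$, the old residual $h(w^0)$ disappears from $h(w^2)$, and the noise is amplified by only a universal factor. The next lemma converts residuals into gaps. Define
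$$\Psi_c(\chi):=\sqrt2\bigg(\sum_{\ell\in E}\frac{\big(|\chi_\ell|-16\sqrt{\log(1/c_\ell)}\big)_+^2}{c_\ell}\bigg)^{1/2}+2\sum_{\ell\in E}\sqrt{c_\ell}\,|\chi_\ell|.$$

**Lemma 5.2 (From residual to gap).** *Suppose that some equilibrium $\bar z\le2c$ has support $E$. Then every $w\in\mathcal Z_c$ satisfies*
$$\Phi_c(\sqrt NF(w)+Mo)\le\Phi_c(Mo-16b)+\Psi_c(\sqrt N\,h(w)).$$

Condition (C2) controls the first term on the right. This condition can be met in every game, including games with many equilibria.

**Lemma 5.3 (Existence of charts).** *For every $A$, there are $c\in\mathcal Z^*$, an offset $o$, and $\alpha_A>0$ such that $(c,o)$ is an $\alpha$-chart for $\widehat A$ whenever $\alpha\le\alpha_A$ and $\max_{ij}|\widehat A_{ij}-A_{ij}|\le\alpha_A$.*

## 6 Main Result: The Optimal Leading Constant

### 6.1 Convergence guarantee

**Theorem 6.1 (Every-round rate).** *Suppose that Assumption 3.1 holds and both players run Algorithm 1. For every $A\in[0,1]^{m\times n}$, there is a finite $C_A$ such that, for every $t\ge2$,*
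$$\big(\mathbb E[\mathrm{GAP}(z^t)^2]\big)^{1/2}\le\frac{600\,\Gamma_A+C_A(\log t)^{-1/33}}{\sqrt t}.$$

The algorithm is given neither a horizon nor any parameter of $A$ beyond its dimensions. The leading term is unaffected by the conditioning of $A$ and by actions that no equilibrium uses.

### 6.2 Matching lower bound

**Theorem 6.2 (Lower bound).** *Fix $m,n$ and any algorithm, possibly randomized and centralized, that may observe both actions. Let the payoffs be Bernoulli with means $A_{ij}$. For Lebesgue-almost every $A\in[1/4,3/4]^{m\times n}$,*
$$\limsup_{t\to\infty}\sqrt t\;\mathbb E[\mathrm{GAP}(z^t)]\ge\Gamma_A/16000.$$

For $m=n=d\ge2$, the game $\frac13(\mathbf 1\mathbf 1^\top+\mathrm{Id})$ has the uniform profile as its only equilibrium. Nearby games therefore have $\Gamma_A$ close to $2\sqrt{d\log d}$. Hence the best asymptotic constant that is valid for all $d\times d$ games is $\Theta(\sqrt{d\log d})$, with or without observed actions.

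### 6.3 Proof sketch

The proof of Theorem 6.1 has three steps, which are carried out in Appendix B. Theorem 6.2 is proved in Appendix C.

**(1) The chart settles.** A failed test is heard by the opponent and leads to a survey. The test threshold increases faster than the anchor drifts, so a player that passes at a late epoch keeps passing. Late surveys therefore have probability $o(1/t)$.

**(2) The coarse phase limits the damage.** The gap is at most $\mathrm{polylog}(t)/\sqrt t$ whatever the value of $P$. A poor preconditioner has probability smaller than any power of $1/\log t$, so its contribution is negligible.

**(3) The fine phase sets the constant.** With a good preconditioner, the dead zone switches off the coarse phase. By Lemma 5.1, the residual is then essentially a combination of three noise vectors with universally bounded coefficients. Lemma 5.2 turns this into the constant $\Gamma_A$.

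## 7 Conclusion and Limitations

With hidden actions, the every-round rate $\Gamma_A/\sqrt t$ is asymptotically attainable in every game. It is optimal up to a universal factor for almost every game covered by Theorem 6.2.

The main limitation is the lower-order term. It decays very slowly and $C_A$ can be enormous, so Theorem 6.1 does not replace bounds that are uniform over games. The players need the common payoff and both action counts, and both must follow the protocol. We claim no regret guarantee and no efficient method for finding a chart. Finally, our result concerns a new algorithm, and it leaves open how AR-FTRL itself behaves on degenerate games.

## References

- Anonymous. Faster last-iterate convergence for zero-sum games with stochastic feedback via anchor-regularized learning. Submitted to ICLR 2027, 2026.
- R. R. Bahadur. On Fisher's bound for asymptotic variances. *Ann. Math. Statist.*, 1964.
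- D. Balduzzi, S. Racanière, J. Martens, J. Foerster, K. Tuyls, and T. Graepel. The mechanics of n-player differentiable games. *ICML*, 2018.
- E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.
- Y. Cai, H. Luo, C.-Y. Wei, and W. Zheng. Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback. *NeurIPS*, 2023.
- Y. Cai, H. Luo, C.-Y. Wei, and W. Zheng. From average-iterate to last-iterate convergence in games: A reduction and its applications. *NeurIPS*, 2025.
- H.-F. Chen and L. Guo. *Identification and Stochastic Adaptive Control*. Birkhäuser, 1991.
- D. Davis, D. Drusvyatskiy, and L. Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. arXiv:2301.06632, 2023.
- J. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *Ann. Statist.*, 2021.
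- C. Fiegel, P. Ménard, T. Kozuno, M. Valko, and V. Perchet. The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. *ICML*, 2025.
- C. Fiegel, P. Ménard, T. Kozuno, M. Valko, and V. Perchet. Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier. arXiv:2604.15242, 2026.
- D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
- A. J. Goldman and A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, 1956.
- S. Hait, P. Li, H. Luo, and M. Zhang. Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363, 2026.
- A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
- S. Ito, H. Luo, T. Tsuchiya, and Y. Wu. Instance-dependent regret bounds for learning two-player zero-sum games with bandit feedback. *COLT*, 2025.
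- G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Matecon*, 1976.
- L. Le Cam. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.*, 1953.
- A. Maiti, K. Jamieson, and L. J. Ratliff. Instance-dependent sample complexity bounds for zero-sum matrix games. arXiv:2303.10565, 2023.
- P. Tseng. On linear convergence of iterative methods for the variational inequality problem. *J. Comput. Appl. Math.*, 1995.
- Y. Zhang. Minimax last-iterate convergence in matrix games with observed actions. arXiv:2609.34656, 2026.

## A Proofs for Section 5

### A.1 Proof of Lemma 5.1

Let $\bar z$ be an equilibrium with support $E$. Then $F(\bar z)$ is constant on $\mathcal I$ and on $\mathcal J$, so $h(\bar z)=0$. Writing $w^0-\bar z=Qv$ gives $h(w^0)=Sv$.

Next, $h(w-Qv)=h(w)-Sv$ for all $w$ and $v$. This gives the formula for $h(w^1)$, and it also gives
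$$h(w^2)=h(w^0)-W\big(h(w^1)-h(w^0)+\varepsilon^1-\varepsilon^0\big).$$
Substituting the formula for $h(w^1)$ proves the formula for $h(w^2)$.

For the last claim, note that $S=Q^\top(\Pi_{\mathcal T}M\Pi_{\mathcal T})Q$. By (1), its nonzero singular values are at least $\alpha\sigma_A$, where $\sigma_A>0$ is the smallest nonzero singular value of $\Pi_{\mathcal T}M\Pi_{\mathcal T}$ over the finitely many faces. (Take $\sigma_A=1$ if there is none.) Let $P_0:=(SS^\top+\mu_k^2\mathrm{Id})^{-1/2}$. Diagonalizing $S$ gives $\|SP_0-U\|\le\mu_k^2/(\alpha\sigma_A)^2$.

Finally, the formula $X^{-1/2}=\frac1\pi\int_0^\infty s^{-1/2}(X+s)^{-1}ds$ and the resolvent identity give
$$\|P-P_0\|\le\frac{\|\widehat S\widehat S^\top-SS^\top\|}{2\mu_k^3}\le\frac{(2\|M\|+1)\epsilon}{2\mu_k^3}.$$
Combining the two bounds with $\|S\|\le\|M\|$ proves the claim. ∎

### A.2 Proof of Lemma 5.2

Put $g:=\sqrt NF(w)$ and $\chi:=Q^\top g$. On $E$, we have $g_\ell=\chi_\ell/\sqrt{c_\ell}+\kappa$, where $\kappa$ is a constant $\kappa_x$ on $\mathcal I$ and a constant $\kappa_y$ on $\mathcal J$. Since $w$ is supported in $E$, both $\bar x^\top Aw_y$ and $w_x^\top A\bar y$ equal the value of the game. Hence $\langle\bar z,g\rangle=0$, and
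$$-\kappa_x-\kappa_y=\sum_{\ell\in E}\frac{\bar z_\ell\chi_\ell}{\sqrt{c_\ell}}\le2\sum_{\ell\in E}\sqrt{c_\ell}\,|\chi_\ell|.$$
Therefore
$$\Phi_c(g+16b)=\max_{i\in\mathcal I}\Big(-\frac{\chi_i}{\sqrt{c_i}}-16b_i\Big)+\max_{j\in\mathcal J}\Big(-\frac{\chi_j}{\sqrt{c_j}}-16b_j\Big)-\kappa_x-\kappa_y\le\Psi_c(\chi).$$
Subadditivity of $\Phi_c$ completes the proof. ∎

### A.3 Proof of Lemma 5.3

Let $\psi(s):=\int_0^s\sqrt{\log(1/v)/v}\,dv$, which is concave. Let $c^1$ maximize $\sum_\ell\psi(z_\ell)$ over $\mathcal Z^*$. Since $\psi'(0+)=\infty$, the support of $c^1$ contains the support of every equilibrium. First-order optimality gives
$$\langle z,b(c^1)\rangle\le\langle c^1,b(c^1)\rangle=\Gamma(c^1)\qquad(z\in\mathcal Z^*).$$

If $\Gamma(c^1)=0$, then $c^1$ is pure and is the only equilibrium, so it is strictly complementary. In this case $(c^1,0)$ has the required property.

Otherwise, mix $c^1$ with a sufficiently small weight of a strictly complementary equilibrium. The result $c$ is strictly complementary and has the same support. By continuity, $\max_{z\in\mathcal Z^*}\langle z,b(c)\rangle\le2\Gamma(c)$.

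Linear programming duality now gives
$$\min_{o_y}\max_{i\in\mathcal I}\big(16b_i-(Ao_y)_i\big)=\max\big\{16\langle x,b_x\rangle:\ x\in\Delta_m,\ \operatorname{supp}x\subseteq\mathcal I,\ x^\top Ao_y\le0\text{ for all offsets }o\big\}.$$
Taking $o_y=y-q$ in the constraint shows that $x^\top Ay\le x^\top Aq$ for all $y$. Since $x^\top Aq$ is the value of the game, every feasible $x$ is optimal. The same argument applies to the other player. Hence some offset satisfies $\Phi_c(Mo-16b)\le32\,\Gamma(c)$.

Because $\Gamma(c)>0$ and $c$ is strictly complementary, (C1) and (C2) hold for all small $\alpha$ and all $\widehat A$ close to $A$. ∎

## B Proofs for Theorem 6.1

Fix a round $t$ in epoch $K$, and set $k_0:=\lceil K/4\rceil$. We may assume that $K$ exceeds a threshold depending only on $A$, since earlier rounds are absorbed in $C_A$. In this appendix, $O(\cdot)$ hides constants depending only on $A$, and $O^*(\cdot)$ also hides powers of $\log K$. Every chart in force in an epoch $k\ge k_0$ satisfies $\alpha\ge1/\log k$ and $\|o\|_1=O(\log k)$.

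Call the row player *idle* if all rows of $A$ coincide, and the column player idle if all columns coincide.

### B.1 Proof of Theorem 6.1

Let $\mathcal G$ be the event that the following bounds hold in every slot and query of every epoch $k\ge k_0$. Here $L$ is its length and $z$ is the profile played.

- The average payoff is within $k/\sqrt L$ of its mean.
- Each coordinate $\ell$ with $Lz_\ell\ge k^2$ of the average estimate is within $k/\sqrt{Lz_\ell}$ of $F_\ell(z)$.

By Freedman's inequality, each bound fails with probability at most $2e^{-3k^2/8}$. There are $O(k^2)$ bounds per epoch, so $\Pr(\mathcal G^c)=O(e^{-K^2/64})$.

We first show that the chart stops changing on this event.

**Lemma B.1 (Settling).** *On $\mathcal G$, no survey is called in any epoch $k\ge k_0+3$, and non-idle players keep their flags down in these epochs. There is $\bar z\in\mathcal Z^*$ such that all anchors and queried points of each such epoch are within $O(\delta_k)$ of $\bar z$. If the row player is not idle, then*
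$$\tfrac34p\le\bar x\le\tfrac54p,\qquad (A\bar y)_{i'}\ge(A\bar y)_i+\alpha/2\quad(i\in\mathcal I,\ i'\notin\mathcal I).$$
*The analogous statement holds for the column player.*

For an idle player, every strategy is optimal. After replacing such a player's block of $\bar z$ by that of $c$, we obtain an equilibrium of the form $\frac34c+\frac14z'$ with $z'\in\mathcal Z$. Concavity of $\Gamma$ then gives
$$\Gamma(c)\le\tfrac43\Gamma_A\quad\text{on }\mathcal G. \tag{2}$$

Next, we bound the error of the surveys. Let $\rho_k$ be the largest entrywise error of the survey in epoch $k$, or zero if there is none. Then $\mathbb E\rho_k^2\le(mn)^22^{-k}$. By the choice of $k_1$, the variable $\Xi:=(\sum_k\rho_k^2\log^3k)^{1/2}$ satisfies $\mathbb E\,\Xi^2\le1$.

By (C2), every chart in force satisfies $\|(M-\widehat M)o\|_\infty\le\sqrt\alpha\,\Xi\,\Gamma(c)$. This includes the initial chart, whose offset is zero. Setting $\beta:=Q^\top(M-\widehat M)o$, we get
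$$\Phi_c(Mo-16b)\le(48+2\Xi)\Gamma(c),\qquad\|\beta\|\le\sqrt{2\alpha}\,\Xi\,\Gamma(c). \tag{3}$$

The next two lemmas describe the profile played at round $t$.

**Lemma B.2 (Coarse accuracy).** *The following statements hold on $\mathcal G$.*

*(a) If neither player is idle, then $\operatorname{dist}(r)=O(\theta_k)$ after the coarse phase of each epoch $k\in[k_0+3,K]$. Moreover, $\mathrm{GAP}(z^t)=O(K\theta_K)$.*

*(b) If some player is idle, then $\sqrt{N_K}\,\mathrm{GAP}(z^t)\le\Phi_c(Mo)+O(K^{-1/4})$.*

**Lemma B.3 (Fine accuracy).** *Suppose that neither player is idle. There are an event $\mathcal E$ with $\Pr(\mathcal G\setminus\mathcal E)=O(K^{-10})$ and a random vector $\zeta$ with the following properties.*

*(a) On $\mathcal G\cap\mathcal E$, we have $z^t=w+o/\sqrt{N_K}+O(a_K)$ for some $w\in\mathcal Z_c$ with*
$$\|\sqrt{N_K}\,h(w)-\zeta\|\le3\|\beta\|+O^*(K^{-1/32}).$$

*(b) Let $\mathcal F$ be the history before the fine phase of epoch $K-1$, and let $c$ belong to the chart then in force. For $\ell\in E$, we have $\zeta_\ell=0$ if $c_\ell=1$, and otherwise*
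$$\Pr(|\zeta_\ell|>s,\ \mathcal E\mid\mathcal F)\le2\exp\Big(-\frac{s^2}{128(1-c_\ell)}\Big)\qquad(s>0).$$

Suppose first that neither player is idle. By Lemma B.1, on $\mathcal G$ all best responses to $z^t$ lie in $E$, so $\mathrm{GAP}(z^t)=\Phi_c(F(z^t))$. The function $\Psi_c$ is Lipschitz with constant $\sqrt{2/\alpha}+2\sqrt2\le5/\sqrt\alpha$. Lemma 5.2, Lemma B.3(a) and (3) therefore give, on $\mathcal G\cap\mathcal E$,
$$\sqrt{N_K}\,\mathrm{GAP}(z^t)\le(48+24\Xi)\Gamma(c)+\Psi_c(\zeta)+O^*(K^{-1/32}). \tag{4}$$

Integrating the tail bound of Lemma B.3(b) shows that, for $a\ge0$,
$$\mathbb E\big[(|\zeta_\ell|-a)_+^2\mathbf 1_{\mathcal E}\mid\mathcal F\big]\le256(1-c_\ell)e^{-a^2/128}.$$
Apply this with $a=16\sqrt{\log(1/c_\ell)}$ and with $a=0$. Minkowski's inequality and $1-c_\ell\le\log(1/c_\ell)$ then give
$$\mathbb E[\Psi_c(\zeta)^2\mathbf 1_{\mathcal E}\mid\mathcal F]^{1/2}\le16\sqrt2\Big(\sum_\ell c_\ell(1-c_\ell)\Big)^{1/2}+32\sum_\ell\sqrt{c_\ell(1-c_\ell)}\le55\,\Gamma(c).$$
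The event $\{\Gamma(c)\le\frac43\Gamma_A\}$ is $\mathcal F$-measurable, and by (2) it contains $\mathcal G$. Hence (4) yields
$$\big\|\sqrt{N_K}\,\mathrm{GAP}(z^t)\mathbf 1_{\mathcal G\cap\mathcal E}\big\|_{L^2}\le\tfrac43(48+24+55)\Gamma_A+O^*(K^{-1/32}).$$
By Lemma B.2(a), the event $\mathcal G\setminus\mathcal E$ contributes $O(K^4K^{-5})$ to this norm. Since the gap is at most one, $\mathcal G^c$ contributes $O(2^{K/2}e^{-K^2/128})$. Thus
$$\sqrt{N_K}\,\|\mathrm{GAP}(z^t)\|_{L^2}\le170\,\Gamma_A+O^*(K^{-1/32}). \tag{5}$$

If some player is idle, (5) follows from Lemma B.2(b), (2), (3), the inequality $\Phi_c(Mo)\le\Phi_c(Mo-16b)$, and the same bound on $\mathcal G^c$.

Finally, epoch $k$ has $6N_k+O(k^2)$ rounds, so $t\le12N_K+O(K^3)$. Since $170\sqrt{12}<600$, the theorem follows. ∎

### B.2 Proof of Lemma B.1

**Extragradient steps.** Let $z':=\Pi_{\mathcal Z}(z-\eta F(z))$ and $z^+:=\Pi_{\mathcal Z}(z-\eta F(z'))$. Since $\eta\|M\|\le1/2$, the extragradient inequality (Korpelevich, 1976) gives
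$$\|z^+-z^*\|^2\le\|z-z^*\|^2-\tfrac34\|z'-z\|^2\qquad(z^*\in\mathcal Z^*).$$
In particular, $z'$ and $z^+$ are within $2\operatorname{dist}(z)$ of $z$. The optimality condition for the projection defining $z'$ gives
$$\mathrm{GAP}(z')=\max_{w\in\mathcal Z}\langle F(z'),z'-w\rangle\le2(\|M\|+1/\eta)\|z'-z\|.$$
The error bound then yields $\operatorname{dist}(z)=O(\|z'-z\|)$. Hence $\operatorname{dist}(z^+)\le\gamma\operatorname{dist}(z)$ for some $\gamma<1$ depending only on $A$.

Now consider a coarse phase that starts at distance $d_0$ from $\mathcal Z^*$ and computes each half step and full step with error at most $\varepsilon$. The preceding bounds imply:

> **(EG)** The phase ends at distance at most $\gamma^{k^2}d_0+O(\varepsilon)$ from $\mathcal Z^*$. All its points are within $O(d_0+\varepsilon)$ of $\mathcal Z^*$ and within $O(d_0+k^2\varepsilon)$ of the starting point.

**Drift.** Work on $\mathcal G$, in an epoch $k\ge k_0$. Every action has probability at least $N^{-2/3}/(m+n)$ during a query, so
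$$\|\widehat g(w)-F(w)\|=O(k^2N^{-1/6}).$$
The dead zone adds only $O(\theta_k)$, so (EG) applies with $\varepsilon=O(k^2N^{-1/6})$. Each coarse phase therefore ends at distance $O(k^2N^{-1/6})$ from $\mathcal Z^*$.

The fine phase moves by $O(k\theta_k)$ because of clipping. Thus an epoch $k>k_0$ without an installation moves by $O(k^4N^{-1/6})$. Summing over epochs gives:

> **(D)** After the coarse phase of epoch $k\ge k_0$, and until the next installation, all anchors and queried points stay within $O(\delta_k)$ of the anchor at the end of that phase.

**Calm epochs.** Call an epoch *calm* if every non-idle player has its flag down at its end. These players have then passed their tests in that epoch.

Suppose that epoch $k\ge k_0$ is calm. In the next probe, non-idle players use the amplitude $a_{k+1}$, and an idle player's choices affect neither the mean payoffs nor the opponent's mean estimates. The relevant means therefore vary by $O(a_{k+1})$ across slots, while the estimation errors are $o(1/k)$. No survey is called, and no non-idle player raises its flag in the probe.

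By (D), each test statistic changes by $O(\delta_k)$ between epochs $k$ and $k+1$. The threshold increases by $\alpha/(4k(k+1))$, which is larger. Hence epoch $k+1$ is calm as well.

**Surveys.** Suppose that a survey is called in an epoch $k\ge k_0$. Its matrix has entrywise error $O(k/\sqrt N)$, so Lemma 5.3 shows that a chart is installed. The new anchor $c$ has true gap $O(\delta_k)$, and hence $\operatorname{dist}(c)=O(\delta_k)$. By (EG), both test statistics in this epoch are $O(\delta_k)$. Both players pass, and the epoch is calm.

If epoch $k_0$ is not calm, some non-idle player is flagged, say the row player. In the next probe it plays pure actions, and two rows of $A$ differ by a positive constant in some entry. The column player therefore ends this probe with its flag up. Unless a survey is called in epoch $k_0+1$, both players play pure actions in the probe of epoch $k_0+2$. Since $A$ is not constant, a survey is then called. In all cases, epoch $k_0+2$ and all later epochs are calm, and no survey is called after epoch $k_0+2$.

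**The limit.** By (D), the anchors converge at the stated rate to some $\bar z$, and $\bar z\in\mathcal Z^*$. If the row player is not idle, passing to the limit in its test gives
$$\|\bar x-p\|_\infty+\|A\bar y-\widehat Aq\|_\infty\le\alpha/4.$$
With (C1), this proves the claimed slack of $\alpha/2$. That slack forces $\bar x=0$ outside $\mathcal I$. On $\mathcal I$, we have $|\bar x_i-p_i|\le\alpha/4\le p_i/4$. The column player is treated in the same way. ∎

### B.3 Proof of Lemma B.2

The projection of a vector $v$ onto a simplex is $(v-\tau\mathbf 1)_+$, where $\tau$ is $1$-Lipschitz in $\|v\|_\infty$. Take $v$ to be a non-idle player's block of $\bar z-\eta F(\bar z)$. By Lemma B.1, $v-\tau\mathbf 1$ is at least $3\alpha/4$ on $E$ and at most $-\eta\alpha/2$ outside $E$. Since $\delta_k=o(\alpha)$, this sign pattern survives perturbations of size $O(\delta_k)$. Consequently:

> **(P)** From epoch $k_0+3$ on, for a non-idle player, every exact or estimated projection in the coarse phase equals the projection onto the affine hull of that player's face. In particular, it ignores the coordinates outside $E$.

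(a) In epochs $k\in[k_0+3,K]$, each action $\ell\in E$ is played with probability at least $c_\ell/2$. On $E$, the error $\widehat g(w)-F(w)$ is therefore $O^*(k^2/\sqrt N)=o(\theta_k)$. By (P), (EG) applies with $\varepsilon=O(\theta_k)$, which proves the first claim. Clipping and (EG) then keep every queried point of epoch $K$ within $O(K\theta_K)$ of $\mathcal Z^*$. The played profiles differ from these points by $O^*(N^{-1/2})$, which proves the second claim.

(b) If both players are idle, the gap and $\Phi_c(Mo)$ are both zero. Otherwise, suppose by symmetry that only the row player is idle, so that $A=\mathbf 1f^\top$. Lemma B.1 gives $\mathcal J=\arg\max_jf_j$.

By (P), each coarse proposal of the column player is supported in $\mathcal J$. After the coarse phase of epoch $k_0+3$, its anchor is therefore within $\theta_{k_0+3}$ of its face, and the projection at the start of the fine phase is not clipped. All its later anchors and queried points are supported in $\mathcal J$.

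Hence $y^t=w_y+o_y/\sqrt{N_K}+O(a_K)$ with $w_y$ optimal, and
$$\sqrt{N_K}\,\mathrm{GAP}(z^t)=-\langle f,o_y\rangle+O(K^{-1/4}).$$
Since $A^\top o_x=0$, the first term equals $\Phi_c(Mo)$. ∎

### B.4 Proof of Lemma B.3

**Sampling noise.** For the fine queries of epoch $k$, define
$$\nu_k^s:=\sqrt{N_k}\,Q^\top\big(\widehat g(w^s)-F(\pi(w^s))\big),\qquad s\in\{0,1\}.$$
Set $\nu_k^s:=0$ instead if $\pi(w^s)_\ell<c_\ell/2$ for some $\ell\in E$. On $\mathcal G$, this exception does not occur in epochs $k\ge k_0+3$.

Let $v$ be determined before the query. In one round, the inner product of $Qv$ with the importance-weighted estimate has second moment at most
$$2\sum_{\ell\in E}\frac{(Qv)_\ell^2}{\pi(w^s)_\ell}\le4\|v\|^2,$$
by (1). Thus $\langle v,\nu_k^s\rangle$ is a martingale sum with total conditional variance at most $4\|v\|^2$ and increments $O^*(N_k^{-1/2})\|v\|$.

**The event $\mathcal E$.** Let $\mathcal E$ be the event that
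$$\|\nu_k^0\|,\ \|\nu_k^1\|\le\log K,\qquad\|\widehat S-S\|\le K^{-1/8}$$
in all epochs $K-100\le k\le K$. By Freedman's inequality, the conditions on the noise fail with probability $\exp(-\Omega(\log^2K))$.

For the condition on $\widehat S$, note that on $\mathcal G$ both flags are down in all epochs $k'\in(k/2,k]$. In these epochs, $Y^x_{k'}/a_{k'}$ equals $A-Ae_1\mathbf 1^\top$ plus sampling error, and $Q_x^\top(A-Ae_1\mathbf 1^\top)Q_y=Q_x^\top AQ_y$. Only rows in $\mathcal I$ enter $\widehat S$, and these actions have probability at least $1/(2\log K)$.

Fix an entry $(i,j)$ and sum its sampling errors over $k'$, omitting rounds in which action $i$ has probability below $1/(2\log K)$. For $i\in\mathcal I$, nothing is omitted on $\mathcal G$. The sum is a martingale with increments at most $1$ and total conditional variance
$$O^*\Big(\sum_{k'}\frac1{a_{k'}^2N_{k'}}\Big)=O^*(K^{3/2}).$$
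It exceeds $K^{5/6}$ in absolute value with probability at most $2\exp(-K^{1/7})$. Otherwise, the averaged error is $O(K^{-1/6})$. The column player's block is handled in the same way. Hence $\Pr(\mathcal G\setminus\mathcal E)=O(K^{-10})$.

**No clipping.** Work on $\mathcal G\cap\mathcal E$, with $K-100\le k\le K$. Every equilibrium consists of best responses to $\bar z$, and $\bar z$ consists of best responses to every equilibrium. By Lemma B.1, it follows that $\mathcal Z^*\subseteq\mathcal Z_c$ and that $h$ vanishes on $\mathcal Z^*$.

By Lemma B.2(a), the projection onto $\mathcal Z_c$ moves the anchor by $O(\theta_k)$. It is not clipped, and $\|h(w^0)\|=O(\theta_k)$.

The points $w^s+o/\sqrt{N_k}$ lie in $\mathcal Z$, because their coordinates in $E$ are at least $\alpha/2$ and $o$ is an offset. Therefore
$$\sqrt{N_k}\,\varepsilon^s=\nu_k^s+\beta+O(N_k^{-1/6})=O^*(1).$$
Since $\|P\|\le k^{1/32}$, the two remaining moves lie in $\mathcal T$ and have size $O(k^{1/16}\theta_k)$. They are not clipped either.

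**The recursion.** Lemma 5.1 now applies and gives $\|W-U\|=O(K^{-1/32})$. Put $\xi_k:=\sqrt{N_k}\,h(w^0)$ in epoch $k$, so that $\|\xi_k\|=O(K^3)$. Since $(\mathrm{Id}+U^2)\xi_k=0$,
$$\sqrt{N_k}\,h(w^2)=(U^2+U)\nu_k^0-U\nu_k^1+U^2\beta+O^*\big(K^{-1/32}(1+\|\xi_k\|)\big). \tag{6}$$
In particular, $\|h(w^2)\|=O^*(K^{-1/32}\theta_k)$.

Consider the coarse phase of epoch $k+1\le K$, which starts from $r=w^2\in\mathcal Z_c$. By (P) and (1), a proposed move from $r$ has norm
$$\eta\|\Pi_{\mathcal T}\widehat g(r)\|\le\frac{\eta\|h(r)\|}{\sqrt\alpha}+O^*(K^2N_k^{-1/2})<\theta_{k+1}.$$
The dead zone thus suppresses every half step and every full step. The next $w^0$ equals the current $w^2$, so $\xi_{k+1}$ is $\sqrt2$ times the right side of (6). This gives
$$\|\xi_{k+1}\|\le O^*(1)+O^*(K^{-1/32})\|\xi_k\|.$$
Since $99/32>3$, iterating from $k=K-100$ shows that $\xi_{K-1}$ and $\xi_K$ are $O^*(1)$.

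**The profile at round $t$.** In epoch $K$, every profile played before the last query is $w^0+o/\sqrt{N_K}+O(a_K)$. For such a round, take $w:=w^0$ and
$$\zeta:=\zeta^0:=\sqrt2\big((U^2+U)\nu_{K-1}^0-U\nu_{K-1}^1\big).$$
For a round in the last query, take $w:=w^1$ and
$$\zeta:=(\mathrm{Id}-U)\zeta^0-U\nu_K^0.$$
Here $U$ is defined from the chart in force at $\mathcal F$, and $\nu_K^0$ is replaced by zero if that chart has changed. The schedule is deterministic, so $t$ alone determines which case applies.

Both $\|U^2+U\|$ and $\|\mathrm{Id}-U\|$ are at most $\sqrt2$. By (6) and Lemma 5.1, the coefficient of $\beta$ in $\sqrt{N_K}\,h(w)-\zeta$ has norm at most $3$, and the remaining error is $O^*(K^{-1/32})$. This proves (a).

For (b), note that $\zeta$ is a sum of at most three noise vectors multiplied by $\mathcal F$-measurable matrices. These matrices have norms at most $2\sqrt2$, $2$ and $1$, and their ranges lie in the range of $Q^\top$. The projection of $e_\ell$ onto that range has squared norm at most $1-c_\ell$. Hence $\zeta_\ell$ is a martingale sum with increments $O^*(N_K^{-1/2})$ and total conditional variance at most
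$$4(8+4+1)(1-c_\ell)=52(1-c_\ell).$$
It vanishes if $c_\ell=1$. Otherwise $1-c_\ell\ge\alpha$, and Freedman's inequality gives the stated bound for $s\le6\log K$. Larger values of $|\zeta_\ell|$ are impossible on $\mathcal E$. ∎

## C Proofs for Theorem 6.2

### C.1 Proof of Theorem 6.2

**Reduction to a density point.** The value of $A+\omega\mathbf 1^\top$ is a concave function of $\omega\in\mathbb R^m$, and every optimal row strategy is a supergradient. Concave functions are differentiable almost everywhere. By Fubini's theorem and symmetry, almost every game therefore has a unique equilibrium.

For rational $\kappa>0$ and an integer $t_0$, let
$$\mathcal B:=\big\{A\in[1/4,3/4]^{m\times n}:\ \sqrt t\,\mathbb E_A[\mathrm{GAP}_A(z^t)]\le\kappa\text{ for all }t\ge t_0\big\}.$$
There are countably many such sets, and almost every point of each is a Lebesgue density point. It thus suffices to prove that $\Gamma_A\le16000\,\kappa$ whenever $A$ is a density point of $\mathcal B$ with a unique equilibrium $(x,y)$. Fix such an $A$.

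**A finite family of games.** Put
$$\mathcal L:=\{i:0<x_i\le1/2\},\qquad d_i:=\tfrac16\sqrt{\log(1/x_i)/x_i}\quad(i\in\mathcal L).$$
For every large $t$, there is a matrix $A^t$ within distance $t^{-1/2}$ of $A$ such that
$$A^{t,\omega}:=A^t-t^{-1/2}\sum_{i\in\mathcal L}\omega_id_i\,e_i\mathbf 1^\top\in\mathcal B\qquad\text{for all }\omega\in\{0,1\}^{\mathcal L}.$$
Indeed, by the density property, each $\omega$ excludes only a vanishing fraction of the ball of candidates.

Apply the error bound for $A$. Under each $A^{t,\omega}$, it gives $\mathbb E\|x^s-x\|=O(s^{-1/2})$ for $t_0\le s\le t$. For large $t$, each row $i\in\mathcal L$ is therefore sampled at most $2x_it$ times in expectation before round $t$. The same error bound shows that every optimal row strategy of $A^{t,\omega}$ is at least $x/2$ coordinatewise.

Set $X:=\sqrt t\,A^{t,\omega}y^t$. Bounding the value of $A^{t,\omega}$ from below by the payoff of an optimal row strategy against $y^t$, we obtain
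$$\sqrt t\,\mathrm{GAP}_{A^{t,\omega}}(z^t)\ge\tfrac12\sum_ix_i\big(X_i-\min_{i'}X_{i'}\big). \tag{7}$$

**The posterior.** Draw $\omega$ uniformly, and condition on the algorithm's randomness and all observations before round $t$. The likelihood factorizes over rows, so the coordinates of $\omega$ remain independent. Their posterior means are $\lambda_i=\Lambda_i/(1+\Lambda_i)$, where $\Lambda_i$ is the likelihood ratio of $\omega_i=1$ to $\omega_i=0$.

Fix any $\omega$ with $\omega_i=0$. Then $\mathbb E_\omega\Lambda_i=1$. Bernoulli laws with means $v,v'\in[1/4,3/4]$ have KL divergence at most $\frac{16}3(v-v')^2$, so
$$\mathbb E_\omega[-\log\Lambda_i]\le2x_it\cdot\frac{16}3\cdot\frac{d_i^2}t\le\tfrac13\log(1/x_i).$$
Since $(\log\Lambda_i)_+\le\Lambda_i/e$, it follows that $\mathbb E_\omega(-\log\Lambda_i)_+\le\frac13\log(4/x_i)$. By Markov's inequality, each of the events $\{\Lambda_i>3\}$ and $\{\Lambda_i<x_i/4\}$ has probability at most $1/3$ under $\omega$. As $\omega_i=0$ with prior probability $1/2$,
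$$\Pr(x_i/5\le\lambda_i\le3/4)\ge1/6. \tag{8}$$

Under the posterior, the coordinates $X_i=\sqrt t\,(A^ty^t)_i-\omega_id_i$ are independent, and those outside $\mathcal L$ are constant. The following lemma bounds the right side of (7).

**Lemma C.1.** *Let $x\in\Delta_m$, and let $X_1,\dots,X_m$ be independent and bounded. Suppose that, for each $i$ in a set $\mathcal L'$, we have $x_i\le1/2$, and $X_i$ takes two values at distance $d_i$, the smaller with probability in $[x_i/5,3/4]$. Then*
$$\mathbb E\sum_ix_i\big(X_i-\min_{i'}X_{i'}\big)\ge\frac1{50}\sum_{i\in\mathcal L'}x_id_i.$$

Apply the lemma conditionally, with $\mathcal L':=\{i\in\mathcal L:x_i/5\le\lambda_i\le3/4\}$. Together with (7) and (8), it gives
$$\kappa\ge\frac12\cdot\frac1{50}\cdot\frac16\sum_{i\in\mathcal L}x_id_i=\frac1{3600}\sum_{i\in\mathcal L}\sqrt{x_i\log(1/x_i)}.$$

At most one coordinate $i_0$ exceeds $1/2$. If it exists, then
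$$\sqrt{x_{i_0}\log(1/x_{i_0})}\le\sqrt{1-x_{i_0}}\le\sum_{i\in\mathcal L}\sqrt{x_i}\le\frac1{\sqrt{\log2}}\sum_{i\in\mathcal L}\sqrt{x_i\log(1/x_i)}.$$
The row player's part of $\Gamma_A$ is therefore at most $8000\,\kappa$. Exchanging the roles of the players gives the same bound for the column player's part. ∎

### C.2 Proof of Lemma C.1

Let $G_i(s):=\Pr(X_i\le s)$ and $G(s):=\Pr(\min_iX_i\le s)$. The expectation in the lemma equals
$$\int\sum_ix_i\big(G(s)-G_i(s)\big)\,ds,$$
and every summand is nonnegative. Fix $s$, and let $D(s)$ be the set of $i\in\mathcal L'$ with $G_i(s)\in[x_i/5,3/4]$.

If $G(s)\ge4/5$, the integrand is at least $\frac1{20}\sum_{i\in D(s)}x_i$.

Suppose instead that $G(s)<4/5$. By independence, the probability that $X_j$ is the only variable at most $s$ is at least $G_j(s)(1-G(s))\ge G_j(s)/5$. Hence $G(s)-G_i(s)\ge\frac15\sum_{j\ne i}G_j(s)$, and the integrand is at least
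$$\frac15\sum_j(1-x_j)G_j(s)\ge\frac1{50}\sum_{j\in D(s)}x_j.$$

Each $i\in\mathcal L'$ belongs to $D(s)$ for all $s$ in an interval of length $d_i$. Integrating over $s$ proves the lemma. ∎
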